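# A Short Proof of the Span Bound for Multiclass Universum SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a corrected and sharpened form of the leave-one-out span bound of Dhar, Cherkassky and Shah for multiclass Universum SVM (MU-SVM). It rests on one inequality: deleting a training sample moves the weight vector by at most the span of that sample. The original bound, which measures the data by their diameter $D$, is false as printed. Ours holds for every data set and implies the original whenever $D$ is at least the largest norm of a training sample. No smaller multiple of that norm suffices.

## 1. Introduction

When labeled samples are scarce, setting some aside for parameter tuning is costly. The leave-one-out (l.o.o) error avoids this cost, but needs one training run per sample. Span bounds (Vapnik & Chapelle, 2000) control it from a single trained machine. Dhar, Cherkassky and Shah (2018), cited below as DCS, state such a bound for MU-SVM as their Theorem 1. They add a cheaper conditional version as their Theorem 2. All references to their statements follow the 2018 text rather than the later conference paper (Dhar et al., 2019).

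Two lines of argument are common for l.o.o bounds. The first *compares optimal dual values*: it perturbs the full and the l.o.o solutions to estimate their gap from both sides. This is the method of Vapnik & Chapelle (2000), of DCS, and of Sarafis et al. (2018) for weighted SVM. Raginsky & Recht (2026) give a compact version, without spans, for the binary hard-margin machine. The second line uses *stability*: convexity bounds the distance between the two solutions (Bousquet & Elisseeff, 2002; Zhang, 2003; Okumura et al., 2015). Its mechanism is the monotonicity argument that makes proximal maps nonexpansive (Moreau, 1965).

This paper follows the second line, and the mechanism is not new. What we add is the observation that every vector in the definition of the span is a subgradient of the l.o.o primal objective at the full solution. The stability argument therefore yields the span directly.

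Our contributions are the following:

1. We show that the span bounds the distance between the full and l.o.o solutions (Section 3.3, Lemma 1). This gives an unconditional l.o.o bound for both types of support vector (Theorem 1).
2. We recover the DCS bound, with its constants, whenever $D$ is at least the largest training norm (Theorem 1). We also recover it whenever the auxiliary support vector assumed in the DCS proof exists (Proposition 2).
3. We prove a corrected form of DCS Theorem 2 (Section 3.3, Theorem 2).
4. We give counterexamples showing that neither DCS theorem can be proved verbatim (Section 4).

Relative to the proof of DCS Theorem 1, ours has

- no expansion of the dual objective and no comparison of its values;
- no perturbation of the l.o.o solution and no auxiliary support vector;
- no step size to optimize and no case distinction involving $C$.

The complete proof occupies Appendices A.1–A.3.

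## 2. Multiclass SVM

The training samples are $(x_i,y_i)$ for $i\in\mathcal T=\{1,\dots,n\}$, with labels in $\{1,\dots,L\}$ and $L\ge2$. The $x_i$ lie in a real Hilbert space, so kernels are included. For $w=(w_1,\dots,w_L)$ write

$$\|w\|^2=\sum_l\|w_l\|^2,\qquad w(x)=(\langle w_1,x\rangle,\dots,\langle w_L,x\rangle).$$

The predicted label of $x$ is the index of a largest coordinate of $w(x)$, with ties broken arbitrarily. Let $\delta_{il}=1$ if $l=y_i$, and $\delta_{il}=0$ otherwise. The machine of Crammer & Singer (2002) solves

$$\min_w\ \frac12\|w\|^2+\sum_i C_i\max_l\big(e_{il}+\langle w_l-w_{y_i},x_i\rangle\big),\tag{1}$$

where $C_i=C>0$ and $e_{il}=1-\delta_{il}$. There is no bias term, so the problem changes when the data are translated.

## 3. Multiclass Universum SVM

### 3.1 Formulation

MU-SVM also receives $m$ universum samples, which belong to none of the classes. Each is entered in (1) $L$ times, once with each label. These extra rows have $C_i=C^*\ge0$ and $e_{il}=-\Delta(1-\delta_{il})$. From now on $i$ ranges over all $n+mL$ rows. Our proofs never use the particular values of $C_i$ and $e_i$ on the universum rows.

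### 3.2 Dual Form of MU-SVM

For an array $\beta$ with rows $\beta_i\in\mathbb R^L$, put $X\beta=(\sum_i\beta_{il}x_i)_{l=1}^L$. Then

$$\langle X\beta,w\rangle=\sum_i\beta_i\cdot w(x_i).\tag{2}$$

The dual problem, to which all the bounds refer, is

$$\max_{\alpha}\ -\frac12\|X\alpha\|^2-\sum_i\alpha_i\cdot e_i\quad\text{s.t.}\quad\alpha_i\in P_i:=\Big\{a\in\mathbb R^L:\ \sum_la_l=0,\ a_l\le C_i\delta_{il}\ \forall l\Big\}.\tag{3}$$

Its classifier is $w=X\alpha$. Call coordinate $l$ of $a\in P_i$ *free* if $a_l<C_i\delta_{il}$. We use the standard optimality conditions in the following form.

**Proposition 1.** *A feasible $\alpha$, with $w=X\alpha$, solves (3) if and only if each $\alpha_i$ minimizes $a\mapsto a\cdot(w(x_i)+e_i)$ on $P_i$. A point of $P_i$ is such a minimizer if and only if $w(x_i)+e_i$ attains its maximum at every free coordinate of that point.*

### 3.3 Model Selection

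Fix any solution $\alpha$ of (3), and let $w=X\alpha$. For $t\in\mathcal T$, let $\alpha^t$ be any solution with row $t$ deleted. Set $\alpha^t_t=0$ and $w^t=X\alpha^t$. The l.o.o error $R_{l.o.o}$ is the fraction of $t\in\mathcal T$ for which $w^t$ misclassifies $x_t$.

**Definition 1 (Support vectors and span).** The Type 1 and Type 2 support vectors are

$$SV_1=\{i:0<\alpha_{iy_i}<C_i\},\qquad SV_2=\{i:\alpha_{iy_i}=C_i\}.$$

Rows outside $SV=SV_1\cup SV_2$ are zero. An array $\beta$ is *admissible for $t$* if $\beta_t=\alpha_t$ and, for every $i\ne t$,

- $\alpha_i-\beta_i\in P_i$, and
- $\beta_i$ vanishes outside the free coordinates of $\alpha_i$.

The *span* is $S_t=\min\{\|X\beta\|:\beta\text{ admissible for }t\}$.

The admissible set is compact, and it contains the array with $\beta_i=0$ for all $i\ne t$. This is the span that DCS use in their proof (their Appendix A.4, with $\beta$ supported on $A_1\cup A_2$). One may also require $\beta_i=0$ on the Type 2 rows $i\neq t$. That can only increase $S_t$, so our error bounds remain valid. The main text of DCS omits the support condition within Type 1 rows; Section 4 shows that it is needed.

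Let $D$ be the diameter of the smallest ball containing the training samples. DCS Theorem 1 asserts that

$$R_{l.o.o}\le\frac1n\Big(|SV_2\cap\mathcal T|+\big|\{t\in SV_1\cap\mathcal T:\ S_t\max(\sqrt2D,1/\sqrt C)\ge1\}\big|\Big).\tag{4}$$

Our route to (4) is the following lemma.

**Lemma 1.** *For every $t\in\mathcal T$, we have $\|w-w^t\|\le S_t$.*

Write $\rho_t=\min_{l\ne y_t}\langle w_{y_t}-w_l,x_t\rangle$ for the margin of sample $t$, and let $r=\max_{t\in\mathcal T}\|x_t\|$.

**Theorem 1.** *For every data set,*

$$R_{l.o.o}\le\frac1n\big|\{t\in SV\cap\mathcal T:\ \sqrt2\,\|x_t\|\,S_t\ge\rho_t\}\big|.\tag{5}$$

*Consequently, (4) holds whenever $D\ge r$, and it always holds with $r$ in place of $D$.*

The condition $D\ge r$ is met if the enclosing ball contains the origin, for example when the data are centered. For a Gaussian kernel, it is met as soon as two training samples have kernel value at most $1/2$. If the ball in (4) is understood to be centered at the origin, then $D=2r$ and (4) holds without restriction.

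When $D\ge r$, bound (5) improves (4) in three ways. It drops the term $1/\sqrt C$, it replaces $D$ by $\|x_t\|$, and it tests each Type 2 support vector instead of counting all of them.

For $D<r$, bound (4) can fail. The DCS proof moves dual mass between $t$ and a second support vector $p$, without showing that any $p$ permits the move. When one does, our argument also gives their conclusion.

**Proposition 2.** *Suppose $t\in SV_1\cap\mathcal T$ and $w^t$ assigns $x_t$ the label $k\ne y_t$. Let $g\in\mathbb R^L$ equal $1$ at $y_t$, $-1$ at $k$, and $0$ elsewhere. Let $c=\min(C,1/(2D^2))$. Suppose some $p\ne t$ satisfies $\|x_p-x_t\|\le D$, has coordinates $y_t$ and $k$ free in $\alpha_p^t$, and has $\alpha^t_p-cg\in P_p$. Then $S_t\max(\sqrt2D,1/\sqrt C)\ge1$.*

We turn to the cheaper bound, in which the span is an ordinary least-squares residual.

**Assumption.** For every $t\in SV\cap\mathcal T$:

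- (i) for each $i\ne t$, the rows $\alpha_i$ and $\alpha_i^t$ have the same free coordinates;
- (ii) if $w^t$ assigns $x_t$ a label $k\ne y_t$, then $\alpha_t$ is supported on $\{y_t,k\}$.

**Lemma 2.** *Under (i), every $t\in SV\cap\mathcal T$ satisfies*

$$S_t^2=\|w-w^t\|^2=\alpha_t\cdot\big(w(x_t)-w^t(x_t)\big).$$

*Moreover, $S_t$ is unchanged if the condition $\alpha_i-\beta_i\in P_i$ is relaxed to $\sum_l\beta_{il}=0$.*

**Theorem 2.** *Under (i) and (ii),*

$$R_{l.o.o}\le\frac1n\big|\{t\in SV\cap\mathcal T:\ S_t^2\ge\alpha_t\cdot w(x_t)\}\big|.\tag{6}$$

DCS state (6) under weaker assumptions: deletion preserves the two support vector types, and each Type 1 row has two nonzero entries. Their span for this bound (their Lemma 2) lets $\beta_i$ be any zero-sum vector for $i\in SV_1\setminus\{t\}$. For $L=2$, their assumptions and span coincide with ours. For $L=3$, their version is false.

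## 4. Counterexamples

### 4.1 Datasets and Settings

All three data sets lie on the real line and use the linear kernel. In data set I, $\theta\in[1/2,1)$ is arbitrary and $\varepsilon=(1-\theta)/4$.

| Data set | Training samples | Labels | Universum | Parameters |
|---|---|---|---|---|
| I | $1,\ 1,\ \theta+\varepsilon,\ 1-\theta$ | $1,1,2,2$ | none | $C=2$ |
| II | $1,\ 1/4,\ -1$ | $1,2,3$ | $-1$ | $C=C^*=4,\ \Delta=2$ |
| III | $0.8,\ 0.4,\ -1,\ -0.4$ | $1,2,3,3$ | none | $C=1$ |

A universum sample at $0$, with $\Delta>0$, can be added to I or III without effect, since its dual rows vanish.

### 4.2 Results

The values below are verified in Appendix B. None depends on tie-breaking.

| Data set | Statement tested | Claimed upper bound | $R_{l.o.o}$ |
|---|---|---|---|
| I | (4), under any of the readings of its span above | $1/2$ | $1$ |
| II | (4), with the span in the main text of DCS | $1/3$ | at least $2/3$ |
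| III | DCS Theorem 2 | $1/4$ | $1/2$ |

Data set I has $D=\theta r$. Thus the condition $D\ge r$ cannot be weakened to $D\ge\theta r$ for any $\theta<1$. In data set II both Type 1 spans vanish, so no change to $D$ can replace the support condition of Definition 1.

## 5. Conclusions

The span of a training sample bounds how far the MU-SVM solution moves when that sample is deleted. The l.o.o bound then follows from the Cauchy–Schwarz inequality. The resulting statement needs no assumptions, covers both support vector types, and contains the DCS bound for all $D\ge r$. That threshold is best possible.

## A. Proofs

### A.1 Proof of Proposition 1

The objective in (3) is concave, its gradient in row $i$ is $-(w(x_i)+e_i)$, and the feasible set is a product of convex sets. This gives the first claim.

For the second, write $a_l=C_i\delta_{il}-\eta_l$, where $\eta\ge0$ and $\sum_l\eta_l=C_i$. Minimizing $a\cdot s$ means maximizing $\eta\cdot s$. This happens exactly when $\eta$ is supported on the largest coordinates of $s$. ∎

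### A.2 Proof of Lemma 1

Let $\beta$ be admissible for $t$. Put $\mu=\alpha-\beta$ and $d=w-w^t$.

For $i\ne t$, every free coordinate of $\mu_i$ is free in $\alpha_i$. By Proposition 1, $\mu_i$ therefore minimizes $a\cdot(w(x_i)+e_i)$ on $P_i$, while $\alpha^t_i$ minimizes $a\cdot(w^t(x_i)+e_i)$. Hence

$$(\alpha_i^t-\mu_i)\cdot(w(x_i)+e_i)\ \ge\ 0\ \ge\ (\alpha_i^t-\mu_i)\cdot(w^t(x_i)+e_i).\tag{7}$$

Subtract the right side from the left and sum over $i$, noting that $\alpha_t^t=\mu_t=0$. By (2),

$$0\le\langle X(\alpha^t-\mu),d\rangle=\langle X\beta-d,d\rangle.$$

So $\|d\|^2\le\|X\beta\|\,\|d\|$. Minimizing over $\beta$ gives $\|d\|\le S_t$. ∎

### A.3 Proof of Theorem 1

Suppose $w^t$ assigns $x_t$ the label $k\ne y_t$. Then $\langle w^t_{y_t}-w^t_k,x_t\rangle\le0$. With $d=w-w^t$, Lemma 1 gives

$$\rho_t\le\langle d_{y_t}-d_k,x_t\rangle\le\sqrt2\,\|x_t\|\,\|d\|\le\sqrt2\,\|x_t\|\,S_t.\tag{8}$$

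If $t\notin SV_2$, then coordinate $y_t$ of $\alpha_t$ is free, so $\rho_t\ge1$ by Proposition 1. Now (8) gives $\sqrt2\,rS_t\ge1$. In particular $S_t>0$, so $\alpha_t\ne0$ and $t\in SV_1$.

Thus every error is counted in (5). It is also counted in (4) when $D$ is, or is replaced by, a number at least $r$. ∎

### A.4 Proof of Proposition 2

Every free coordinate of $\alpha_p^t-cg$ is free in $\alpha_p^t$. By Proposition 1, this point can replace $\alpha_p^t$ in (7). Take $\beta$ attaining $S_t$ and sum as before:

$$S_t\|d\|-\|d\|^2\ \ge\ \langle X\beta-d,d\rangle\ \ge\ c\,g\cdot d(x_p)\ \ge\ c\,(1-\sqrt2D\|d\|).$$

The last step uses $\|x_p-x_t\|\le D$ and $g\cdot d(x_t)\ge\rho_t\ge1$. The latter also shows $d\ne0$. Since $\sqrt2D\sqrt c\le1$,

$$S_t\ge\|d\|+\frac c{\|d\|}-\sqrt2Dc\ge2\sqrt c-\sqrt c=\frac1{\max(\sqrt2D,1/\sqrt C)}.\qquad∎$$

### A.5 Proof of Lemma 2

Put $d=w-w^t$. By (i), the array $\beta^0=\alpha-\alpha^t$ is admissible, and $X\beta^0=d$. For $i\ne t$, Proposition 1 shows that both $w(x_i)+e_i$ and $w^t(x_i)+e_i$ are constant on the common free coordinates. So is their difference $d(x_i)$.

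Let $\beta$ satisfy the relaxed constraints. Row $t$ of $\beta-\beta^0$ vanishes. Every other row has sum zero and is supported on the free coordinates. By (2), $\langle X(\beta-\beta^0),d\rangle=0$, that is,

$$\langle X\beta,d\rangle=\|d\|^2.$$

Hence $\|X\beta\|\ge\|d\|$, with equality at $\beta^0$. Both the original and the relaxed minimum therefore equal $\|d\|$. Choosing $\beta_i=0$ for all $i\ne t$ in the last display gives $\|d\|^2=\alpha_t\cdot d(x_t)$. ∎

### A.6 Proof of Theorem 2

Suppose $w^t$ assigns $x_t$ the label $k\ne y_t$. Then $t\in SV$ by Appendix A.3. By (ii),

$$\alpha_t\cdot w^t(x_t)=\alpha_{ty_t}\langle w^t_{y_t}-w^t_k,x_t\rangle\le0.$$

Lemma 2 now gives $S_t^2\ge\alpha_t\cdot w(x_t)$. ∎

## B. Verification of the Counterexamples

Each dual solution below is checked by Proposition 1: in every retained row, $w(x_i)+e_i$ is maximal at the free coordinates.

### B.1 Data Set I

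Here $r=1$, $D=\theta$ and $x_3+x_4=1+\varepsilon$. A solution is

$$\alpha_1=\alpha_2=(\tfrac54+\varepsilon)(1,-1),\qquad\alpha_3=\alpha_4=(-2,2),\qquad w=(\tfrac12,-\tfrac12).$$

So $SV_1=\{1,2\}$ and $SV_2=\{3,4\}$. For $t=1$, take $\beta_2=\alpha_2-(2,-2)$ and $\beta_3=\beta_4=0$. This gives $S_1\le\sqrt2(\frac12+2\varepsilon)=(2-\theta)/\sqrt2$, and so

$$S_1\max(\sqrt2D,1/\sqrt C)\le\theta(2-\theta)<1.$$

The same holds for $t=2$. The right side of (4) is therefore $1/2$.

Now delete a class 1 sample. If $w_1^t\ge0$, Proposition 1 forces both class 2 rows to equal $(-2,2)$. Then $w^t_1\le2-2(1+\varepsilon)<0$, a contradiction. So $w_1^t<0$.

Delete a class 2 sample instead. If $w^t_1\le0$, both class 1 rows must equal $(2,-2)$. Then $w_1^t\ge4-2>0$, a contradiction. So $w^t_1>0$.

Since $w_2^t=-w_1^t$ and all samples are positive, all four deletions produce errors.

### B.2 Data Set II

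Rows 4, 5 and 6 are the universum sample with labels 1, 2 and 3. Rows 5 and 6 are zero in each solution.

| Deleted | Row 1 | Row 2 | Row 3 | Row 4 | Weights |
|---|---|---|---|---|---|
| none | $(3,-3,0)$ | $(-4,4,0)$ | $(0,-2,2)$ | $(1,0,-1)$ | $(1,0,-1)$ |
| 1 | $0$ | $(-4,4,0)$ | $(-1,0,1)$ | $0$ | $(0,1,-1)$ |
| 2 | $(1,-1,0)$ | $0$ | $(0,-1,1)$ | $0$ | $(1,0,-1)$ |

Samples 1 and 2 are l.o.o errors. We have $SV_1=\{1,3,4\}$ and $SV_2=\{2\}$.

On a Type 1 row $i\neq t$, the main text of DCS requires only a zero sum and the inequalities $\alpha_{il}-\beta_{il}\le C_i\delta_{il}$ at coordinates with $\alpha_{il}\ne0$. This permits $\beta_1=\beta_4=\alpha_1$ for $t=1$, and $\beta_3=\beta_1=\alpha_3$ for $t=3$, with all other rows zero. In both cases $X\beta=0$. So (4) counts only sample 2.

### B.3 Data Set III

| Deleted | Row 1 | Row 2 | Row 3 | Row 4 | Weights |
|---|---|---|---|---|---|
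| none | $(1,-1,0)$ | $(-1,1,0)$ | $0.3(0,-1,1)$ | $(0,-1,1)$ | $(0.4,0.3,-0.7)$ |
| 1 | $0$ | $(-1,1,0)$ | $0.3(-1,0,1)$ | $(-1,0,1)$ | $(0.3,0.4,-0.7)$ |
| 2 | $(1,-1,0)$ | $0$ | $0.5(0,-1,1)$ | $(0,-1,1)$ | $(0.8,0.1,-0.9)$ |
| 3 | $(1,-1,0)$ | $(-1,1,0)$ | $0$ | $(0,-1,1)$ | $(0.4,0,-0.4)$ |
| 4 | $(1,-1,0)$ | $(-1,1,0)$ | $0.7(0,-1,1)$ | $0$ | $(0.4,0.3,-0.7)$ |

Whenever it is retained, sample 3 is of Type 1 with two nonzero entries. All other retained samples are of Type 2. Both DCS assumptions thus hold. The l.o.o errors are samples 1 and 2.

Since $x_3$ spans the line, the span of DCS Lemma 2 vanishes for $t=1,2,4$. Its square is $0.18$ for $t=3$. The thresholds $\alpha_t\cdot w(x_t)$ for $t=1,2,3,4$ are $0.08$, $-0.04$, $0.3$ and $0.4$. Only sample 2 is counted, so the claimed bound is $1/4$ while the l.o.o error is $1/2$.
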